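# On the Limits of the Dependence Index Condition for Recursive Kernel Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how fast the dependence index $\beta_n$ of a stationary sequence may grow before estimation becomes harder than for independent data. The point of estimation is one near which the marginal density $f$ is smooth and positive. For ergodic first-order Markov chains and the ratio $f^{(r)}/f$, $r\ge1$, the threshold is linear growth. If $\beta_n=O(n)$, recursive kernel estimates attain the independent-data rate with no mixing assumption. Under any superlinear bound, no estimator has a rate valid for all such chains. For second-order chains no such rate exists even when the joint densities are uniformly bounded and $\beta_n=o(n)$. We also find the minimax rates for $f^{(r)}$ over Hölder densities bounded away from zero near the point, when $\beta_n\le Bn^\gamma$, $0<\gamma<1$. Second-order chains are then as hard as arbitrary stationary sequences, while first-order chains can be easier by a power of $n$.

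AMS Subject Classification: Primary 62G07, 62C20; Secondary 60J05

Key-words: Recursive estimation, Dependence index, Markov chain, Density derivative, Minimax lower bound

## 1. Introduction

Let $\{X_j\}$ be strictly stationary with marginal density $f$, and let $(X_0,X_j)$ have a density $f_{0j}$ for every $j\ge1$. The recursive kernel estimate of $f^{(r)}$ is

$$f_n^{(r)}(x)=\frac1n\sum_{j=1}^n a_j^{-r-1}K^{(r)}\Big(\frac{x-X_j}{a_j}\Big).\tag{1.1}$$

The dependence index of Castellana and Leadbetter [8] is

$$\beta_n=\operatorname*{ess\,sup}_{x,y}\sum_{j=1}^n|f_{0j}(x,y)-f(x)f(y)|.\tag{1.2}$$

For $r=0,1$ and windows varying regularly with index $-\alpha$, Abdul-Al [1] gives the limit

$$na_n^{2r+1}\operatorname{var}f_n^{(r)}(x)\to\sigma_r^2:=\frac{f(x)}{1+(2r+1)\alpha}\int K^{(r)}(z)^2dz\tag{1.3}$$

under the hypothesis $\beta_n=o(1/a_n)$, which is the same for both values of $r$. Markov chains are treated there under the Doeblin and $G_2$ conditions, which force geometric mixing. See also Masry [17].

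Later work has weakened the mixing rates. Bosq, Merlevède and Peligrad [6] prove asymptotic normality for fixed windows under bounded joint densities and the strong mixing condition $\sum k\alpha(k)<\infty$. Longla, Peligrad and Sang [16] treat reversible chains with polynomially decaying dependence. Yakowitz [21] obtains consistency for Markov sequences without mixing. Regeneration methods are used by Athreya and Atuncar [3], by Karlsen and Tjøstheim [14] for null recurrent chains, and by Bertail and Portier [4], whose density bounds assume a return-time moment of order above two. Hall and Hart [11] describe the effect of long memory for linear processes.

The closest structural result is due to Carpio and Daley [7]. For a stationary, irreducible, aperiodic countable chain whose return times have infinite variance, they show that $\sum_{t\le n}(p_{ij}^{t}-\pi_j)/\pi_j$ is asymptotically the same for all states $i,j$. Thus the long memory is, to first order, a common factor. A kernel estimate, however, looks at shrinking sets, on which this need not hold uniformly.

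We determine what the index alone can guarantee. Suppose $f$ is positive and has smoothness $s>r$ near the point. For an ergodic first-order chain with $\beta_n=O(n)$, the dependence affects (1.1), to leading order, only through the visits to a fixed interval. This effect cancels in $f_n^{(r)}/f_n$ (Theorem 3.4). The hypothesis holds, for instance, whenever $f$ and the $f_{0j}$ are uniformly bounded.

Our main examples (Theorem 3.6) show that neither the linear bound nor the order of the chain can be relaxed, whatever estimator is used. For $f^{(r)}$ itself, under $\beta_n\le Bn^\gamma$ with $0<\gamma<1$, Theorem 3.7 shows that the independent-data minimax rate survives exactly in the following ranges.

| Processes | Mean square error | Mean absolute error |
|---|---|---|
| All stationary sequences | $\gamma\le\frac1{2s+1}$ | $\gamma\le\frac1{2s+1}$ |
| Second-order chains | $\gamma\le\frac1{2s+1}$ | $\gamma\le\frac1{2s+1}$ |
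| First-order chains | $\gamma\le\frac{2r+1}{2s+1}$ | $\gamma\le\frac{2r+1}{s+r+1}$ |

The first row is the exponent allowed in [1] at the optimal window. To our knowledge the linear threshold, the separation of the two orders and these minimax rates under (1.2) are new.

## 2. Preliminaries and Notations

We estimate at $x=0$ and, after a change of scale, work on $I=[-1,1]$. The integer $r\ge0$ is fixed. All processes are stationary, indexed by $\mathbb Z$, and have joint densities $f_{0j}$. We write $\mathcal F_j=\sigma(X_i:i\le j)$ and $\pi(dy)=f(y)dy$. The norm of $L^2(I,\pi)$ is $\|\cdot\|$, and that of $L^2(P)$ is $\|\cdot\|_2$.

**Condition 1:** $K$ vanishes outside $I$, $\int K=1$, and $K^{(r)}$ exists and is Lipschitz on $\mathbb R$.

**Condition 2:** $1\ge a_1\ge a_2\ge\cdots$, and $\{a_n\}$ varies regularly with index $-\alpha$, $0<\alpha<1$.

**Condition 3:** On $I$, $f$ has $r$ continuous derivatives and $0<m\le f\le M$.

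Condition 2 gives (see [5])

$$na_n\to\infty,\qquad \max_{j\le n}ja_j=O(na_n),\qquad \sum_{j\le n}a_j^{-t}\sim\frac{na_n^{-t}}{1+t\alpha}\quad(t\alpha>-1).\tag{2.1}$$

Put $K_j(y)=a_j^{-r-1}K^{(r)}(-y/a_j)$. Its mean is $\bar K_j=EK_j(X_0)=\int K(z)f^{(r)}(-a_jz)dz$, a bounded sequence.

For real $s>r$, let $\|f\|_{C^s}$ be the maximum of the sup norms on $I$ of the derivatives of orders $0,\dots,\lceil s\rceil-1$ and the Hölder constant of the last of these, with exponent $s+1-\lceil s\rceil$. We say that $K$ has order $s$ if $\int z^iK(z)dz=0$ for the integers $1\le i<s$. In that case Taylor's formula gives

$$|\bar K_j-f^{(r)}(0)|\le C\|f\|_{C^s}\,a_j^{s-r}.\tag{2.2}$$

For an ergodic first-order chain, let $\tau_j=\min\{i>j:X_i\in I\}$ and

$$\mu(A\times A')=P(X_0\in A,\ X_{\tau_0}\in A'),\qquad A,A'\subset I.$$

By the invariance of the induced transformation, both marginals of $\mu$ equal $\pi$ restricted to $I$. Kac's formula [13] gives $E[\tau_0;X_0\in I]=1$. The operator $Qv(x)=E[v(X_{\tau_0})\mid X_0=x]$ is a contraction of $L^2(I,\pi)$ which preserves constants and integrals. Define

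$$\kappa=\inf\Big\{\frac{\mu(A\times(I\setminus A))}{\pi(A)}:\ A\subset I,\ 0<\pi(A)\le\tfrac12\pi(I)\Big\}.$$

We use two known results. The first is Cheeger's inequality, applied to the symmetrization of $\mu$, which has the same $\kappa$.

**Lemma 2.1** (Lawler and Sokal [15]). *If $v\in L^2(I,\pi)$ has integral zero, then*

$$\langle v,(1-Q)v\rangle=\tfrac12\int(v(x)-v(y))^2d\mu\ge\kappa^2\|v\|^2/8.$$

**Lemma 2.2** (McLeish [18]). *If a martingale difference array satisfies $E\max_jD_{nj}^2\to0$ and $\sum_jD_{nj}^2\to1$ in probability, then $\sum_jD_{nj}\Rightarrow N(0,1)$.*

## 3. Main Results

We begin with first-order chains. Linear growth of the index forces a spectral gap for the chain watched on $I$, however slowly the chain itself mixes. The principle that ergodicity and expansion of small sets yield a gap is familiar from Miclo [19].

**Lemma 3.1.** *Let $\{X_j\}$ be an ergodic first-order chain satisfying Condition 3 and $\beta_n=O(n)$. Then $\kappa>0$ and*

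$$\eta(a):=a^{-1/2}\|Q1_{[-a,a]}\|\to0\qquad(a\to0).$$

*Moreover $\eta\le\sqrt{2M}$, and if $\beta_k\le km^2/2$ for some $k$, then $\kappa\ge m/(k+1)$.*

**Proof.** By Kac's formula, $P(X_0\in I,\tau_0>T)=o(1/T)$. Hence, uniformly in $A\subset I$,

$$\mu(A\times A)\le\sum_{j=1}^TP(X_0\in A,X_j\in A)+o(1/T)\le(T+\beta_T/m^2)\pi(A)^2+o(1/T).$$

Take $T=\lceil\delta/\pi(A)\rceil$, and let first $\pi(A)\to0$ and then $\delta\to0$. This gives

$$\mu(A\times A)=o(\pi(A))\quad\text{uniformly as }\pi(A)\to0.\tag{3.1}$$

Now let $A=[-a,a]$ and $A'=\{Q1_A>\delta\}$, so that $\pi(A')\le\pi(A)/\delta$. Since $0\le Q1_A\le1$,

$$\|Q1_A\|^2\le\delta\pi(A)+\mu(A'\times A).$$

By (3.1) applied to $A\cup A'$, the last term is $o(a)$. As $\delta$ is arbitrary, $\eta(a)\to0$. The bound $\eta\le\sqrt{2M}$ holds because $Q$ is a contraction.

Suppose $\kappa=0$, and take a minimizing sequence $A_i$. By (3.1), $\pi(A_i)$ stays away from zero. Along a subsequence $1_{A_i}$ converges weak* in $L^\infty(I)$ to some $\chi$, with $0\le\chi\le1$ and $0<\int\chi\,d\pi\le\pi(I)/2$.

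The measure $\mu$ is absolutely continuous, since every pair $(X_0,X_j)$ has a density. Approximating the density of $\mu$ in $L^1$ by finite sums of product functions, we get

$$\int\chi(x)(1-\chi(y))\,d\mu=\lim_i\mu(A_i\times(I\setminus A_i))=0.$$

So $\chi(x)>0$ implies $\chi(y)=1$, $\mu$-a.e. The marginals being equal, $\pi(\chi>0)\le\pi(\chi=1)$. Hence $\chi=1_A$ for a set with $\mu(A\times(I\setminus A))=0$. Almost no path then visits $I\setminus A$ after visiting $A$. Both sets have positive measure, so this contradicts ergodicity.

Finally let $\beta_k\le km^2/2$, $A\subset I$ and $A'=I\setminus A$. A path from $A$ to $A'$ has two consecutive visits to $I$ of which the first is in $A$ and the second in $A'$. Therefore

$$\frac k2\pi(A)\pi(A')\le\sum_{j=1}^kP(X_0\in A,X_j\in A')\le\sum_{j=1}^kj\,\mu(A\times A').$$

If $\pi(A)\le\pi(I)/2$, then $\pi(A')\ge m$, and the last assertion follows. □

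Put $\xi_j=1_I(X_j)/\pi(I)-1$. The next lemma shows that a kernel sum behaves as for independent data once its component along $\xi_j$ is removed. We use the martingale method of Gordin and Lifšic [10] at the visits to $I$.

**Lemma 3.2.** *Assume the hypotheses of Lemma 3.1 and Condition 2. Let $H\not\equiv0$ be Lipschitz on $\mathbb R$ and vanish outside $I$. For $q\ge1$ put $H_j(y)=a_j^{-q}H(y/a_j)$ and*

$$G_n=\sum_{j=1}^n\{H_j(X_j)-(1+\xi_j)EH_j(X_0)\},$$

$$S_n^2=\sum_{j=1}^n\|H_j\|^2\sim\frac{f(0)\int H^2}{1+(2q-1)\alpha}\,na_n^{1-2q}.$$

*Then $EG_n^2\sim S_n^2$ and $G_n/S_n\Rightarrow N(0,1)$. Also $EG_n^2\le Cna_n^{1-2q}$, where $C$ depends on the chain only through $M$ and a positive lower bound for $\kappa$.*

**Proof.** By Lemma 2.1 and the Lax–Milgram theorem, $1-Q$ has an inverse of norm at most $8/\kappa^2$ on the functions with integral zero. For a bounded $\varphi$ vanishing outside $[-a,a]\subset I$, put

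$$g=\varphi-\frac{\int\varphi\,d\pi}{\pi(I)}1_I,\qquad u=(1-Q)^{-1}g,\qquad w=Qu=u-g.$$

Here $w=(1-Q)^{-1}Qg$, and $Qg$ is the projection of $Q\varphi$ orthogonal to the constants. Therefore

$$\|w\|+\frac{|\int\varphi\,d\pi|}{\sqrt{\pi(I)}}\le C\|Q\varphi\|\le C\|\varphi\|_\infty\eta(a)\sqrt a.\tag{3.2}$$

Define $D_j(\varphi)=1_I(X_j)\{u(X_{\tau_j})-w(X_j)\}$. This variable is $\mathcal F_{\tau_j}$-measurable. It has conditional mean zero given $\mathcal F_{\tau_{j-1}}$, because $\{X_j\in I\}=\{\tau_{j-1}=j\}$. Telescoping over the visits to $I$ gives

$$R_n(\varphi):=\sum_{j=1}^n\{g(X_j)-D_j(\varphi)\}=u(X_{\tau_0})-u(X_{\tau_n}).$$

This vanishes if there is no visit during $[1,n]$. If there is one, then

$$w^2(X_{\tau_0})\le\sum_{j=1}^n1_I(X_j)w^2(X_j),\qquad w^2(X_{\tau_n})\le\sum_{j=1}^n1_I(X_j)w^2(X_{\tau_j}).$$

Both sums have mean $n\|w\|^2$. Since $u=g+w$,

$$\|R_n(\varphi)\|_2\le C\|\varphi\|_\infty\{1+\eta(a)\sqrt{na}\}.\tag{3.3}$$

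Write $D_j=D_j(H_j)$. The map $R_n$ is linear, so summation by parts yields

$$G_n-\sum_{j=1}^nD_j=R_n(H_n)+\sum_{j<n}R_j(H_j-H_{j+1}).$$

The function $H_j-H_{j+1}$ vanishes outside $[-a_j,a_j]$, and differentiation with respect to the window gives

$$\|H_j-H_{j+1}\|_\infty\le C(a_{j+1}^{-q}-a_j^{-q}).\tag{3.4}$$

From (3.3), (2.1) and Lemma 3.1 we obtain

$$\Big\|G_n-\sum_{j=1}^nD_j\Big\|_2\le Ca_n^{-q}\max_{j\le n}\{1+\eta(a_j)\sqrt{ja_j}\}=o(S_n).\tag{3.5}$$

Let $Y_j=1_I(X_j)H_j(X_{\tau_j})$. Then $EY_j^2=\|H_j\|^2$, and by (3.2)

$$\sum_{j=1}^nE(D_j-Y_j)^2\le C\sum_{j=1}^n\eta(a_j)^2a_j^{1-2q}=o(S_n^2).\tag{3.6}$$

The $D_j$ are orthogonal, so (3.5) and (3.6) give $EG_n^2\sim S_n^2$. Using $\eta\le\sqrt{2M}$ in the same inequalities gives the uniform bound.

We turn to normality. For $j\le n$ we have $|Y_j|\le Ca_n^{-q}=o(S_n)$, so (3.6) gives $E\max_{j\le n}D_j^2=o(S_n^2)$. By Lemma 2.2, (3.5) and (3.6), it remains to show that $\sum_{j\le n}Y_j^2/S_n^2\to1$ in probability.

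Match each visit with the next one and apply (3.4) to the pair $(H^2,2q)$. This gives

$$\Big|\sum_{j=1}^nY_j^2-\sum_{j=1}^nH_j^2(X_j)\Big|\le Ca_n^{-2q}=o(S_n^2).$$

The second moment bound already proved, applied to $(H^2,2q)$, gives

$$\sum_{j=1}^nH_j^2(X_j)=S_n^2+\sum_{j=1}^n\|H_j\|^2\xi_j+O_P\big(a_n^{-2q}\sqrt{na_n}\big).$$

The last term is $o_P(S_n^2)$. The $\xi_j$ are bounded, their averages tend to zero a.s., and $\|H_j\|^2$ is asymptotic to a multiple of the monotone sequence $a_j^{1-2q}$. Summation by parts shows that the middle term is $o(S_n^2)$ a.s. □

**Lemma 3.3.** *Let $\{X_j\}$ be a first-order chain with $f\ge m>0$ on $I$, and let $W_n=\sum_{j=1}^nc_j\xi_j$ with constants $|c_j|\le1$. Then, with $C$ depending only on $m$,*

$$EW_n^2\le Cn(1+\beta_n),\qquad P(|W_n|>t)\le Cn(1+\beta_{\lceil t\rceil})/t^2\quad(t>0).$$

**Proof.** Let $v_j(x)=E[\xi_j\mid X_0=x]$. By (1.2),

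$$\sum_{j=0}^\ell|v_j(x)|\le C(1+\beta_\ell)\quad\text{for a.e. }x\in I.\tag{3.7}$$

Since $E\xi_0\xi_j=\int_Iv_j\,d\pi/\pi(I)$, the first assertion follows.

Let $\tau=\min\{j\ge0:X_j\in I\}$. Before time $\tau$ we have $\xi_j=-1$, so the Markov property gives

$$v_j(X_0)\le E[1_{\tau\le j}\,|v_{j-\tau}(X_\tau)|\mid X_0].$$

By (3.7), $\sum_{j=0}^\ell v_j^+(X_0)\le C(1+\beta_\ell)$ a.s. The numbers $d_j=E|v_j(X_0)|=2Ev_j^+(X_0)$ are nonincreasing. Hence

$$\ell d_\ell\le\sum_{j=0}^\ell d_j\le C(1+\beta_\ell).$$

Put $\zeta_j=\xi_j-E[\xi_j\mid\mathcal F_{j-\ell}]$. Then $E\zeta_i\zeta_j=0$ for $j-i\ge\ell$, and $|E\zeta_i\zeta_j|\le Cd_{j-i}$ for $0\le j-i<\ell$. Consequently

$$E\Big(\sum_{j=1}^nc_j\zeta_j\Big)^2\le Cn(1+\beta_\ell),\qquad E\Big|W_n-\sum_{j=1}^nc_j\zeta_j\Big|\le nd_\ell\le\frac{Cn(1+\beta_\ell)}\ell.$$

Take $\ell=\lceil t\rceil$ and apply the inequalities of Chebyshev and Markov. □

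For $r\ge1$ write $\rho=f^{(r)}(0)/f(0)$ and $\rho_n=f_n^{(r)}(0)/f_n^{(0)}(0)$, with $\rho_n=0$ if the denominator vanishes. For $r=1$, $\rho$ is the logarithmic derivative of $f$.

**Theorem 3.4.** *Let $\{X_j\}$ be an ergodic first-order chain with $\beta_n=O(n)$, and assume Conditions 1–3.*

*(a) If $a_n^{2r+1}\beta_n\to0$, then (1.3) holds at $x=0$.*

*(b) If $a_n^{2r+1}\beta_{\ell_n}\to0$, where $\ell_n=\lceil(n/a_n^{2r+1})^{1/2}\rceil$, then*

$$(na_n^{2r+1})^{1/2}\{f_n^{(r)}(0)-Ef_n^{(r)}(0)\}\Rightarrow N(0,\sigma_r^2).$$

*(c) Let $1\le r<s$, $\|f\|_{C^s}<\infty$, and let $K$ have order $s$. If $a_n=n^{-1/(2s+1)}$, then*

$$\rho_n-\rho=O_P(n^{-(s-r)/(2s+1)}).$$

*If instead $na_n^{2s+1}\to0$ and $(s-r)\alpha<1$, then*

$$(na_n^{2r+1})^{1/2}(\rho_n-\rho)\Rightarrow N(0,\sigma_r^2/f(0)^2).$$

**Proof.** Let $G_n^{(r)}$ be the sum in Lemma 3.2 for $H(y)=K^{(r)}(-y)$ and $q=r+1$. Then $S_n^2\sim\sigma_r^2na_n^{-2r-1}$ and

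$$n\{f_n^{(r)}(0)-Ef_n^{(r)}(0)\}=G_n^{(r)}+W_n,\qquad W_n=\sum_{j=1}^n\bar K_j\xi_j.\tag{3.8}$$

In case (a), Lemma 3.3 gives $EW_n^2=o(S_n^2)$. In case (b), its tail bound with $t=\delta(n/a_n^{2r+1})^{1/2}$, $0<\delta<1$, gives $W_n=o_P(S_n)$. Both assertions now follow from Lemma 3.2.

For (c), let $\bar K_j^0$ be the mean $\bar K_j$ for derivative order zero. Then

$$f_n^{(r)}(0)-\rho f_n^{(0)}(0)=\frac{G_n^{(r)}-\rho G_n^{(0)}}n+\frac1n\sum_{j=1}^n(\bar K_j-\rho\bar K_j^0)(1+\xi_j).$$

By (2.2), $\bar K_j-\rho\bar K_j^0=O(a_j^{s-r})$. By (2.1), the last term is therefore $O(a_n^{s-r})$ on every path. Since $r\ge1$, $G_n^{(0)}=o_P(S_n)$. Finally, $f_n^{(0)}(0)\to f(0)$ in probability, by (3.8) for order zero and the ergodic theorem. Lemma 3.2 completes the proof. □

**Remark 1.** The proof uses (1.2) only on $I\times I$. Part (c) thus applies to every ergodic first-order chain with the stated smoothness whose joint densities are uniformly bounded on $I\times I$. Periodic chains are allowed.

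We now turn to the examples. A second-order chain can carry a hidden state in a pair of observations while the density of that pair stays almost constant. Hiding dependence from pairs by modular addition is an old device; see Rosenblatt and Slepian [20] and Janson [12]. For $\psi$ vanishing outside $I$, write $\tilde\psi(y)=\psi(y)-\psi(y-2)$.

**Lemma 3.5.** *Let $\{Z_j\}$ be a stationary irreducible Markov chain on a countable set, and let $e$ be a function of its state with $|e|\le1$. Let $\psi$ be measurable, vanish outside $I$, and satisfy $|\psi|\le1/4$. There is an ergodic second-order Markov chain $\{X_j\}$ on $[-1,3)$, defined jointly with $Z$, such that:*

*(i) $f=\frac14+\tilde\psi\,Ee(Z_0)$ on $[-1,3)$, and $f_{0j}\le1/4$ for all $j$;*

*(ii) $|f_{01}(x,y)-f(x)f(y)|\le\|\psi\|_\infty$, and for $j\ge2$*

$$f_{0j}(x,y)-f(x)f(y)=\operatorname{cov}(e(Z_0),e(Z_j))\,\tilde\psi(x)\tilde\psi(y);$$

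*(iii) the law of $(X_1,\dots,X_n)$ given $Z$ depends on $e$ only through $e(Z_1),\dots,e(Z_n)$.*

**Proof.** Interlacing binary digits and rescaling gives an a.e. invertible map $\Theta:[0,1)^2\to[-1,1)$ which carries the uniform law to the uniform law. Partition $[0,1)$ into intervals $J_z$ of lengths $P(Z_0=z)$. Given $Z$, draw $V_j$ independently and uniformly from $J_{Z_j}$. Let the $U_j$ be i.i.d. uniform on $[0,1)$ and independent of $(Z,V)$. Put

$$Y_j=\Theta(U_j,\ U_{j-1}+V_j\bmod1).$$

Using independent coins, let $X_j=Y_j$ with probability $\frac12+2e(Z_j)\psi(Y_j)$, and $X_j=Y_j+2$ otherwise.

The pair $(X_{j-1},X_j)$ determines $U_j$ and $V_j$, hence $Z_j$. Given all the variables up to time $j$, the law of $X_{j+1}$ depends only on $(U_j,Z_j)$. So $X$ is a second-order chain. It is a factor of the product of an ergodic chain and an i.i.d. sequence, and is therefore ergodic.

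Given $Z$, the variable $X_j$ has density $\frac14+e(Z_j)\tilde\psi$, and $X_0,X_j$ are independent for $j\ge2$. This gives the formula for $f$ and the assertions for $j\ge2$.

Unconditionally $V_1$ is uniform, so $Y_0$ and $Y_1$ are independent and uniform. Hence $f_{01}(x,y)$ lies between $(\frac14-\|\psi\|_\infty)^2$ and $(\frac14+\|\psi\|_\infty)^2$ on $[-1,3)^2$, as does $f(x)f(y)$. This gives the assertions for $j=1$. Property (iii) is clear from the construction. □

For the next two theorems fix a $C^\infty$ function $\psi$ supported in $(-1,1)$, with $|\psi|\le1/8$ and $\psi^{(r)}(0)>0$. When $r\ge1$ we also require $\psi(0)=0$.

**Theorem 3.6.** *Let $r\ge1$, and let $\varepsilon_n,b_n$ be positive with $\varepsilon_n\to0$ and $b_n/n\to\infty$. Let $T_n=T_n(X_1,\dots,X_n)$ be any estimators. Each of the following families contains an ergodic process, with $f$ positive and infinitely differentiable on $I$, for which*

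$$\liminf_{n\to\infty}P(|T_n-\rho|\le\varepsilon_n)=0:$$

*(a) the first-order chains with $\beta_n\le2n+b_n$ for all $n$;*

*(b) the second-order chains with $f_{0j}\le1/4$ for all $j$ and $\beta_n=o(n)$.*

**Proof.** Both examples are driven by a chain of the following form. Let $\omega_l=2^{-l-1}$, $l\ge0$. Take positive integers $k_l$, with $k_0=1$, and $1=n_0<n_1<\cdots$, all to be chosen below. The states are the pairs $z=(l,t)$ with $t\in\mathbb Z/k_l\mathbb Z$, and we call $l$ the level.

From $(l,t)$ the chain $Z$ moves to $(l,t+1)$ with probability $1-1/n_l$. Otherwise it restarts from the law

$$\nu(l',t')=\frac{\omega_{l'}}{D\,k_{l'}n_{l'}},\qquad D=\sum_l\frac{\omega_l}{n_l}\ge\frac12.$$

The chain is irreducible, with stationary law $\lambda(l,t)=\omega_l/k_l$. Let $E_l$ be the event that $Z_1,\dots,Z_{n_l}$ all have level below $l$. Then

$$P(E_l^c)\le\sum_{i\ge l}\omega_i+2n_l\sum_{i\ge l}\frac{\omega_i}{n_i}\le3\cdot2^{-l}.$$

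For each $\mathbf e=(e_1,e_2,\dots)\in[0,1]^{\mathbb N}$ we shall construct a process in the required family with two properties:

(P1) $\rho=\sum_{l\ge1}c_le_l$, where the $c_l>0$ do not depend on $\{n_l\}$;

(P2) the law of $(X_1,\dots,X_{n_l})$ on $E_l$ does not depend on $e_l$.

These suffice, by a randomization argument of the kind used by Devroye [9]. Choose the $n_l$ so that $\varepsilon_{n_l}\le2^{-l}c_l$, and give $\mathbf e$ independent uniform coordinates. For a fixed value of $T_{n_l}$ and fixed other coordinates, the $e_l$ with $|T_{n_l}-\rho|\le\varepsilon_{n_l}$ form a set of length at most $2\cdot2^{-l}$. By (P2) and Fubini's theorem,

$$\int P_{\mathbf e}(|T_{n_l}-\rho|\le\varepsilon_{n_l})\,d\mathbf e\le5\cdot2^{-l}.$$

The right side is summable, so the integrand tends to zero for almost every $\mathbf e$.

(a) For $l\ge1$ choose $k_l$ so that $b_n\ge n/\omega_l$ for all $n\ge k_l$. Then choose $1=h_0>h_1>\cdots$ with $h_l\le\omega_l/k_l$ for $l\ge1$. On $I$ put

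$$f(y)=\frac14+\sum_{l\ge1}e_l2^{-l}h_l^{\,l}\psi(y/h_l).$$

Every differentiated series converges uniformly, and $1/8\le f\le3/8$. Property (P1) holds with $c_l=2^{2-l}h_l^{\,l-r}\psi^{(r)}(0)$.

The set $A_l=\{h_{l+1}<|y|\le h_l\}$ satisfies $\int_{A_l}f\le\lambda(l,0)$ for every $l\ge0$; for $l=0$ note that $f=1/4$ on $A_0$. Assign to the states disjoint unit intervals $L_z$ outside $I$. Put $\Gamma_z=L_z\cup A_l$ if $z=(l,0)$, and $\Gamma_z=L_z$ otherwise. Extend $f$ by a constant on each $L_z$ so that $\int_{\Gamma_z}f=\lambda(z)$, and by zero elsewhere. Then $f\le1/2$ everywhere, and $f\le\lambda(z)$ on $L_z$.

Given $Z$, draw the $X_j$ independently with densities $f1_{\Gamma_{Z_j}}/\lambda(Z_j)$. Since $X_j$ determines $Z_j$, this is an ergodic first-order chain with marginal density $f$. The coordinate $e_l$ affects only the sets $\Gamma_z$ of level at least $l$, which gives (P2).

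It remains to bound the index. For $x\in\Gamma_z$ and $y\in\Gamma_{z'}$, with $z=(l,t)$ and $z'=(l',t')$,

$$f_{0j}(x,y)=f(x)f(y)\,P(Z_j=z'\mid Z_0=z)/\lambda(z').$$

Splitting at the last restart, the paths with a restart contribute at most

$$\sum_{i\ge0}\nu(l',t'-i)(1-1/n_{l'})^i\le2\lambda(z')$$

to the transition probability. They therefore contribute at most $1/2$ to $f_{0j}$.

A path without a restart requires $l=l'\ge1$ and $j\equiv t'-t\pmod{k_l}$. It contributes at most $f(x)f(y)k_l/\omega_l$. If $x$ or $y$ lies outside $I$, this is at most $1/2$. If both lie in $I$, then $t=t'=0$ and $k_l$ divides $j$. The total over $j\le n$ is then zero for $n<k_l$, and at most $n/\omega_l\le b_n$ for $n\ge k_l$. Since $f(x)f(y)\le1/4$, we conclude that $\beta_n\le2n+b_n$.

(b) Take all $k_l=1$ and apply Lemma 3.5, with $e=e_l$ at level $l\ge1$ and $e=0$ at level zero. Part (i) gives (P1) with $c_l=4\omega_l\psi^{(r)}(0)$, and part (iii) gives (P2). The chain $Z$ is aperiodic, so the covariances in (ii) tend to zero and $\beta_n=o(n)$. □

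**Remark 2.** Adams and Nobel [2] showed that no density estimator is consistent for all ergodic processes. Theorem 3.6 concerns rates, and locates their failure immediately outside the hypotheses of Theorem 3.4(c).

Finally we consider $f^{(r)}(0)$ itself. Fix $s>r$, $0<m<1/4<M$, $B>0$ and $0<\gamma<1$. Let $\mathcal S$ be the class of stationary sequences with

$$f\ge m\text{ on }I,\qquad\|f\|_{C^s}\le M,\qquad\beta_k\le Bk^\gamma\ \text{ for all }k.$$

Let $\mathcal M_1\subset\mathcal M_2\subset\mathcal S$ be the subclasses of first-order and second-order chains. Taking the infimum over all estimators, define

$$\mathcal R_{n,p}(\mathcal C)=\inf_{T_n}\sup_{\mathcal C}\big(E|T_n-f^{(r)}(0)|^p\big)^{1/p}.$$

**Theorem 3.7.** *Let $1\le p\le2$.*

*(a) If $p\ne2-\gamma$, then*

$$\mathcal R_{n,p}(\mathcal M_1)\asymp n^{-\frac{s-r}{2s+1}}+n^{-\frac{1-\gamma}{\max(p,\,2-\gamma)}}.$$

*(b) For second-order chains and for all stationary sequences,*

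$$\mathcal R_{n,p}(\mathcal M_2)\asymp\mathcal R_{n,p}(\mathcal S)\asymp n^{-\frac{s-r}{2s+1}}+n^{-\frac{(1-\gamma)(s-r)}{2s}}.$$

*The estimate (1.1) attains these rates with a kernel of order $s$ satisfying Condition 1 and $a_n=n^{-\alpha}$. One takes $\alpha=\frac1{2s+1}$ in (a), and $\alpha=\min(\frac1{2s+1},\frac{1-\gamma}{2s})$ in (b).*

**Proof.** *Upper bounds.* By (2.1) and (2.2), the bias is $O(a_n^{s-r})$ uniformly on $\mathcal S$.

In $\mathcal M_1$ we have $\beta_n=o(n)$. The averages of $P(X_0\in A,X_j\in A')$ thus tend to $\pi(A)\pi(A')$ for bounded sets, and the chains are ergodic. The last part of Lemma 3.1 bounds $\kappa$ below uniformly. By Lemma 3.2, $\|G_n^{(r)}/n\|_2\le Cn^{-(s-r)/(2s+1)}$ in (3.8).

Also $|W_n|\le Cn$, and Lemma 3.3 gives $P(|W_n|>t)\le\min(1,Cnt^{\gamma-2})$ for $t\ge1$. Integration yields

$$E|W_n|^p\le Cn^{p/(2-\gamma)}\quad(p<2-\gamma),\qquad E|W_n|^p\le Cn^{p-1+\gamma}\quad(p>2-\gamma).$$

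This proves the upper bound in (a).

For (b), note that for $i<j\le n$

$$|K_j(y)|\le C\max(a_n,|y|)^{-r-1}1_{|y|\le a_i}.$$

The right side does not depend on $j$, and its integral is at most $Ca_n^{-r}\{1+\log(a_i/a_n)\}\le Ca_n^{-r}a_i/a_n$. Moreover $\int|K_i|\le Ca_n^{-r}$. By (1.2) and (2.1),

$$\sum_{i<j\le n}|\operatorname{cov}(K_i(X_i),K_j(X_j))|\le Cn\beta_na_n^{-2r}.\tag{3.9}$$

The variance of the estimate is therefore at most $C(n^{-1}a_n^{-2r-1}+n^{\gamma-1}a_n^{-2r})$. For the stated $\alpha$ this is $O(a_n^{2(s-r)})$, as required.

*Lower bounds.* We use the two-point method. Suppose the values of $f^{(r)}(0)$ for two processes differ by $\Delta$, and the two laws of the sample dominate a common measure of mass $\delta$. By convexity, every estimator has $L^p$ error at least $\delta^{1/p}\Delta/2$ for one of them.

Put $\psi_h(y)=ch^s\psi(y/h)$ for $0<h\le1$. Its $C^s$ norm is $O(c)$ uniformly in $h$. The constant $c\le1/4$ is chosen so small that all the processes below belong to $\mathcal S$. Let $g_0$ be the uniform density on $[-1,3)$.

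First compare i.i.d. samples from $g_0$ and $g_0+\tilde\psi_h$, with $h=n^{-1/(2s+1)}$. The $\chi^2$ divergence per observation is at most $c^2/n$, so we may take $\delta=1/2$. This gives the classical term $n^{-(s-r)/(2s+1)}$ in all three classes.

For (a), put $g_1=g_0+\tilde\psi_1$. Let $Z_j\in\{0,1\}$ be the stationary chain which, at each step and with probability $1/\ell$, is redrawn from the Bernoulli law with mean $\epsilon=c\ell^{\gamma-1}$, and otherwise stays fixed. Given $Z$, draw the $X_j$ independently, from $g_i$ if $Z_j=0$ and uniformly from $[3,4)$ if $Z_j=1$. For $i=0,1$ this defines a first-order chain $P_i$, with $f=(1-\epsilon)g_i$ on $I$ and

$$\beta_k\le\epsilon\sum_{j=1}^k(1-1/\ell)^j\le\epsilon\min(k,\ell)\le ck^\gamma.$$

Take $\ell=n^{1/(2-\gamma)}$ and compare $P_1$ with i.i.d. sampling from $g_1$. The probability that $Z_j=1$ for some $1\le j\le n$ is at most $\epsilon+n\epsilon/\ell\le1/2$. So we may take $\delta=1/2$, and

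$$\Delta=\epsilon g_1^{(r)}(0)\asymp n^{-(1-\gamma)/(2-\gamma)}.$$

Next take $\ell=n$ and compare $P_0$ with $P_1$. Now $\Delta\asymp1$. The samples have the same law on the event $Z_1=\dots=Z_n=1$, which has probability at least $\epsilon/3$. This gives the term $n^{-(1-\gamma)/p}$ and proves (a).

For (b), let $Z_j\in\{0,1\}$ be redrawn fairly with probability $1/n$ at each step. Apply Lemma 3.5 with $\psi_h$, $h=n^{-(1-\gamma)/(2s)}$, once with $e(z)=0$ and once with $e(z)=z$. In both cases

$$\beta_k\le c+c^2n^{\gamma-1}\min(k,n)\le Bk^\gamma.$$

The two samples have the same law on the event $Z_1=\dots=Z_n=0$, which has probability at least $1/6$. Finally $\Delta=\psi_h^{(r)}(0)/2\asymp h^{s-r}$, which is the second term in (b). □

**Remark 3.** Inequality (3.9) needs only Conditions 1 and 2. Under Conditions 1–3 the hypothesis $\beta_n=o(1/a_n)$ of [1] therefore gives (1.3) for every stationary sequence. It cannot be replaced by $\beta_n=O(1/a_n)$, even for a fixed second-order chain with uniform marginal.

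To see this, let $a_n=n^{-\alpha}$ and $r\in\{0,1\}$, with $K(0)\ne0$ if $r=1$. Take the chain $Z$ from the proof of Theorem 3.6 with $k_l=1$ and $n_l=\lceil2^{l/(1-\alpha)}\rceil$. Attach to it a sign $e$ which is redrawn fairly at each restart. The sign has covariances

$$\sum_l\omega_l(1-1/n_l)^j\asymp j^{\alpha-1}.$$

Apply Lemma 3.5 with $\psi=\frac181_I$ if $r=0$, and $\psi=\frac181_{[0,1]}$ if $r=1$. Then $f=g_0$ and $\beta_n\asymp1/a_n$. Also $\int K_j\psi=c'a_j^{-r}$ for a constant $c'\ne0$.

The diagonal terms of the variance give the limit (1.3), and lag one is negligible. The remaining lags add a positive amount of order at least $n^{\alpha-1}a_n^{-2r}=1/(na_n^{2r+1})$. So (1.3) fails.

## Conclusions

All statements concern a point near which $f$ is positive and has the stated smoothness.

1. For general stationary sequences, and already for second-order chains, the hypothesis $\beta_n=o(1/a_n)$ in (1.3) cannot be weakened to $O(1/a_n)$ for $r=0,1$. Beyond the exponent $\gamma=1/(2s+1)$, no estimator retains the independent-data minimax rate.

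2. For ergodic first-order chains with $\beta_n=O(n)$, the hypothesis can be weakened to $\beta_n=o(a_n^{-2r-1})$. At the optimal window, Theorem 3.7(a) with $p=2$ shows that the resulting exponent is the best possible in the minimax sense.

3. For the ratio $f^{(r)}/f$, $r\ge1$, ergodicity and $\beta_n=O(n)$ suffice for first-order chains. Any superlinear bound, or passage to second order, leaves no guaranteed rate.

4. We have not determined the minimax constants, nor the exact rate in Theorem 3.7(a) at $p=2-\gamma$.
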